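# THE COST OF INTERRUPTIBILITY IN OMNITHERMAL PERFECT SAMPLING

Claude

*Autonomous unpublished manuscript*

For an attractive spin system such as the random-cluster model, one run of the Propp–Wilson algorithm can deliver a perfect sample at every temperature. Fill's algorithm has a different virtue: it is *interruptible*, meaning that its running time is independent of its output. Fill remarked that his algorithm also admits "omnithermal" use. We show that the two virtues conflict when all the samples must be delivered at a single stopping time.

(1) An interruptible algorithm for infinitely many temperatures that accesses an $n$-site system through its weights, and is correct on an open set of systems, must query all $2^n$ weights. This holds even in a class of attractive systems where the Gibbs sampler mixes in $O(n\log n)$ steps.

(2) For an explicit family of monotone reversible chains with mixing time $O(M)$, serving $k$ temperatures with user-impatience bias at most $\eta\le10^{-3}$ takes $\Theta(M\min\{k,\log(1/\eta)\})$ queries. Up to a constant factor, nothing improves on the better of $k$ runs of Fill's algorithm and one run of Propp–Wilson.

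(3) For the random-cluster form of the three-dimensional Ising model with real edge couplings, consider algorithms that use rational arithmetic, comparisons and uniform random numbers. An interruptible polynomial-time algorithm for any interval of temperatures would imply $\mathrm P^{\#\mathrm P}\subseteq\exists\mathbb R/\mathrm{poly}$.

*Key words and phrases.* Perfect simulation, interruptibility, omnithermal sampling, attractive spin system, partition function zeros, query complexity.

## 1. Overview.

Fill [9] removed the user-impatience bias of monotone coupling from the past at little or no cost in running time for reversible chains. In Section 11.2 of that paper he notes that the Propp–Wilson algorithm [22] can treat all temperatures at once, and states without details that his own can do likewise. This paper determines how much of the interruptibility can survive.

In one sense it survives trivially. One may run Fill's algorithm at every temperature with the same random numbers, and each temperature then has its own stopping time, independent of its own sample. But a user who wants the whole picture has just one stopping time. We show that making *that* time independent of the samples is expensive, whatever algorithm is used.

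The reason is that the success probability of an interruptible sampler has to carry the partition function as a factor. A success probability shared by many temperatures has to carry all of their partition functions.

Section 2 gives definitions and reviews earlier work. In Section 3 we prove query lower bounds for attractive spin systems. In Section 4 we find the trade-off between time, number of temperatures and bias for a family of monotone reversible chains. These results are unconditional. Section 5 treats the Ising model with its couplings given explicitly, where the lower bound rests on a complexity assumption. Section 6 compares the algorithms in the light of these results.

*Notation.* We write $\mathscr L$ for law, $\|\cdot\|$ for total variation distance, $\lg$ for binary logarithm, and $(s)_d=s(s-1)\cdots(s-d+1)$. The least and greatest states are $\hat0$ and $\hat1$. The mixing time $\tau$ is the separation threshold: the least $t$ such that $\mathbf P^t(x,y)\ge(1-e^{-1})\pi(y)$ for all $x,y$.

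## 2. Omnithermal sampling.

### 2.1. *Attractive systems and the Propp–Wilson algorithm.*

Let $\mathscr S=\{0,1\}^n$, let $|x|$ be the number of ones in $x$, and let $w:\mathscr S\to(0,\infty)$ be a weight function. For $\lambda>0$ put

$$
\pi_\lambda(x)=\frac{w(x)\lambda^{|x|}}{z(\lambda)},\qquad z(\lambda)=\sum_xw(x)\lambda^{|x|}.\tag{2.1}
$$

In the random-cluster model the sites are the edges of a graph and $w(x)=q^{\kappa(x)}$, where $\kappa$ counts components. There $\lambda$ is a monotone function of the temperature, so we call $\lambda$ a *temperature* in general.

Let $r_v(x)=w(x;x_v\leftarrow1)/w(x;x_v\leftarrow0)$. The system is *attractive* if every $r_v$ is nondecreasing. The Gibbs sampler picks a uniform site $v$ and a uniform $U\in[0,1]$, and sets $x_v=1$ exactly when $U\le\lambda r_v(x)/(1+\lambda r_v(x))$.

For an attractive system this rule is monotone in both $x$ and $\lambda$. A family of configurations that increases with $\lambda$ can therefore be stored as $n$ thresholds and updated using at most $n$ values of $r_v$. Propp and Wilson [22], using a coupling of Grimmett [13], apply coupling from the past to such families. The following routine estimate shows that this costs little.

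**Proposition 2.1.** *Let $w$ be attractive and $0<\lambda_-<\lambda_+<\infty$. Suppose that at each $\lambda\in[\lambda_-,\lambda_+]$ a block of $t_0$ updates is coalescent with probability at least $3/4$. Then coalescence at all these temperatures takes $O\bigl(t_0\log(2+t_0\ln(\lambda_+/\lambda_-))\bigr)$ updates in expectation.*

*Proof.* Divide the interval into $C=\lceil t_0\ln(\lambda_+/\lambda_-)\rceil$ cells $[\lambda',\lambda'']$ with $\ln(\lambda''/\lambda')\le1/t_0$. The function $e^y/(1+e^y)$ has slope at most $1/4$. Hence the chains started from $\hat1$ at $\lambda'$ and at $\lambda''$ separate during a block with probability at most $1/4$.

With probability at least $1/2$, then, the chain from $\hat0$ at $\lambda'$ and the chain from $\hat1$ at $\lambda''$ agree at the end of the block. These two sandwich every chain whose temperature is in the cell. After $j$ blocks, some temperature is uncoalesced with probability at most $C2^{-j}$. □

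Our running example is the class $\mathscr W_n$ of attractive weight functions satisfying

$$
\sum_{u\ne v}\max_xJ_{uv}(x)\le2\quad\text{for all }v,\qquad J_{uv}(x):=\ln\frac{r_v(x;x_u\leftarrow1)}{r_v(x;x_u\leftarrow0)}=J_{vu}(x).
$$

This class contains $w(x)=\exp\bigl(\binom{|x|}2/n\bigr)$ in its interior. A disagreement at $u$ changes the update probability at $v$ by at most $\frac14\max_xJ_{uv}(x)$. So each update contracts the expected Hamming distance by the factor $1-1/(2n)$, at every temperature. It follows that $\tau=O(n\log n)$, and that Propp–Wilson handles any fixed compact interval of temperatures in $O(n\log^2n)$ expected updates.

### 2.2. *Clocks.*

A *weight query* returns $w(x)$. A *site query* returns $r_v(x)$, which is all that a Gibbs update needs.

**Definition 2.2.** A *sampler* for a class of weight functions and a set $\Lambda\subseteq(0,\infty)$ is a randomized algorithm with input $\lambda\in\Lambda$ that learns about $w$ only through queries, at most one per unit of time. Other computation is free. It stops at a time $T$ with output $\mathbf Z$. It is *interruptible* if

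$$
P(T\le t,\ \mathbf Z=x)=P(T\le t)\,\pi_\lambda(x)\qquad\text{for all }w,\lambda,t,x.
$$

It has a *common clock* if, for each $w$, the law of $T$ does not depend on $\lambda$.

An omnithermal algorithm stops once and returns a family $(\mathbf Z_\lambda)_{\lambda\in\Lambda}$. Reading off one member gives a sampler with a common clock. Our lower bounds use nothing more. In particular, the family need not be increasing, and $T$ need only be independent of each $\mathbf Z_\lambda$ separately.

For a sampler with a common clock and a deadline $t$, write

$$
\alpha=P(T\le t),\qquad\beta_\lambda=P(T\le t,\ \mathbf Z=\hat0).
$$

Interruptibility gives

$$
z(\lambda)\,\beta_\lambda=w(\hat0)\,\alpha,\qquad\lambda\in\Lambda.\tag{2.2}
$$

At one temperature this is harmless. Fill's acceptance probability $\mathbf P^t(\hat0,\hat1)/\pi_\lambda(\hat1)$ visibly contains the factor $z(\lambda)$. To exploit (2.2) at many temperatures we use a standard fact.

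**Lemma 2.3.** *Suppose that $w$ is indexed by $b\in\{0,1\}^N$ and that the answer to each query depends on at most one bit of $b$. Then $\alpha$ and $\beta_\lambda$ are multilinear polynomials in $b$ of degree at most $t$.*

*Proof.* Given the internal randomness, the first $t$ steps form a decision tree of depth at most $t$. The indicator of a leaf is a product of at most $t$ factors $b_i$ or $1-b_i$. Sum over leaves and average. □

We shall also use the symmetrization of Minsky and Papert [19]. The average of a product of $d$ distinct bits, over all $b$ with $|b|=s$, is $(s)_d/(N)_d$.

### 2.3. *Earlier work.*

Interruptible algorithms were developed further in [10] and [11], and omnithermal ones in [6]. Göbel, Liu, Manurangsi and Pappik [12] obtain perfect samplers with small expected running time from rapid mixing alone. Awan and Rao [1] study rejection samplers whose running time must not depend on private data, a requirement akin to a common clock. We know of no earlier lower bound for omnithermal sampling.

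The closest work is that of Crank and Fill [7]. They show that interruptible sampling is impossible when one passively watches too few trajectories of an unknown chain. The idea of turning interruptibility into divisibility of polynomials is theirs. Here the algorithm chooses its queries and receives exact values, and the chains are monotone and reversible, so that Fill's algorithm applies at each single temperature. Other borrowed tools are credited where they are used.

## 3. Lower bounds for attractive spin systems.

### 3.1. *Infinitely many temperatures.*

An algorithm can always read all $2^n$ weights and then sample directly. The first theorem says that it can never stop sooner.

**Theorem 3.1.** *Let $\Lambda$ be infinite and let $\mathscr W$ be an open set of weight functions on $\{0,1\}^n$, for example the interior of $\mathscr W_n$. Every interruptible sampler for $\mathscr W$ and $\Lambda$ that has a common clock and uses weight queries satisfies $P(T\ge2^n)=1$ for every $w\in\mathscr W$.*

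*Proof.* Fix $w\in\mathscr W$ and a complex root $\lambda_0$ of its partition function. Since $z(0)>0$, we have $\lambda_0\neq0$. Choose numbers $\varepsilon_x>0$, $x\in\mathscr S$, so small that

$$
w_b(x):=w(x)+\varepsilon_xb_x
$$

lies in $\mathscr W$ for every $b\in\{0,1\}^{\mathscr S}$. By avoiding finitely many proper subspaces we can also arrange that $\sum_x\varepsilon_xb_x\lambda_0^{|x|}\ne0$ whenever $b\neq0$. The partition function $z_b$ of $w_b$ then vanishes at $\lambda_0$ only for $b=0$.

Take $t=2^n-1$. By Lemma 2.3, every monomial of $\beta_\lambda(b)$ omits a variable, so the alternating sum of $\beta_\lambda$ over the cube is zero. By (2.2),

$$
\sum_b(-1)^{|b|}\,\frac{w_b(\hat0)\,\alpha(b)}{z_b(\lambda)}=0,\qquad\lambda\in\Lambda.
$$

The left side is a rational function of $\lambda$ with infinitely many zeros, so it vanishes identically. Every term with $b\ne0$ is regular at $\lambda_0$. Hence so is the term with $b=0$, which forces $\alpha(0)=0$. □

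### 3.2. *Finitely many temperatures.*

For a monotone reversible chain, Fill's algorithm uses $O(\tau)$ transitions in expectation ([9], Theorem 8.1). Running it independently at each of $k$ temperatures gives a total time that is independent of all the outputs. On $\mathscr W_n$ this takes $O(kn\log n)$ site queries. For $k$ polynomial in $n$, that is optimal up to logarithmic factors.

**Theorem 3.2.** *Let $n\ge20$ and $|\Lambda|=k\le2^{n/2}$. There is a $w\in\mathscr W_n$ on which every interruptible sampler for $\mathscr W_n$ and $\Lambda$ that has a common clock and uses site queries satisfies*

$$
T\ge\frac{kn}{8\lg(4kn)}\qquad\text{almost surely.}
$$

*Proof.* Let $m$ be the least integer such that, with $h=\lfloor m/2\rfloor$, we have $N:=\binom mh\ge2kn$. The hypotheses give $m\le n$, and $\binom mh\ge2^h$ gives $m\le2\lg(4kn)$. Form $B=\lfloor n/m\rfloor\ge n/(2m)$ disjoint blocks of $m$ sites.

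Attach a bit $b_{i,y}$ to each block $i$ and each configuration $y$ of that block with $|y|=h$. Put $b_{i,y}=0$ for other $y$. Writing $x^i$ for the restriction of $x$ to block $i$, define

$$
w_b(x)=\prod_{i=1}^B\exp\left\{\frac1m\binom{|x^i|}2+\frac{b_{i,x^i}}{2m}\right\}.
$$

Then $0\le J_{uv}\le3/(2m)$ within a block, and $J_{uv}=0$ otherwise. So $w_b\in\mathscr W_n$. A site query compares two configurations of one block whose sizes differ by one, so it depends on at most one bit.

Let $t<kB/2$. Average $\alpha$ and $\beta_\lambda$ over the $b$ that have exactly $s$ ones in each block. This gives polynomials $\alpha(s)$ and $\beta_\lambda(s)$ of degree at most $t$. For these $b$ each block has partition function $z_0(\lambda)+\varepsilon\lambda^hs$, where $z_0$ is its value at $b=0$ and $\varepsilon>0$ depends only on $m$. Thus (2.2) yields

$$
(1+\lambda)^{n-mB}\bigl(z_0(\lambda)+\varepsilon\lambda^hs\bigr)^B\beta_\lambda(s)=\alpha(s),\qquad s=0,1,\dots,N.
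$$

Both sides have degree at most $t+B\le N$, so this is an identity in $s$. Hence $\alpha$ vanishes to order at least $B$ at $-z_0(\lambda)/(\varepsilon\lambda^h)$ for each $\lambda\in\Lambda$.

The function $z_0(\lambda)/\lambda^h$ is strictly convex in $\ln\lambda$, so there are at least $k/2$ distinct such points. Since $t<kB/2$, the polynomial $\alpha$ is zero. Taking $s=0$ shows that $T\ge kB/2$ almost surely on $w_0$. □

## 4. The trade-off between time and bias.

### 4.1. *A sharp example.*

Two questions remain after Section 3. Must each temperature cost a full mixing time, even when $\tau$ is large? And what can be saved by tolerating a little bias? One example answers both.

**Example 4.1.** Fix integers $M,k\ge2$ and put $N=7M^2k$. Let $\Lambda$ consist of $k$ equally spaced points running from $2$ to $3$. The states are $\hat0$, $\hat1$ and $N$ incomparable middle states $1,\dots,N$. In (2.1), let $|x|$ be $0$, $1$ or $2$ according as $x$ is $\hat0$, a middle state or $\hat1$. For $b\in\{0,1\}^N$ put

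$$
w_b(\hat0)=w_b(\hat1)=1,\qquad w_b(i)=(1+Mb_i)/N.
$$

With $s=M|b|/N$ and $c_\lambda=\lambda^{-1}+1+\lambda\in[7/2,13/3]$, we have

$$
\pi_\lambda(\hat0)=\frac1{\lambda(c_\lambda+s)}.\tag{4.1}
$$

A transition proposes $\hat0$, $\hat1$ or a uniform middle state $i$, each option having probability $1/3$, and draws $U$ uniformly from $[0,M+1]$. It accepts if $U$ is at most $1/\lambda$, $\lambda$ or $1+Mb_i$, respectively. On acceptance every state moves to the proposal, and otherwise nothing moves.

This rule costs one weight query and is monotone in both the state and $\lambda$. Its transition matrix is $(1-\gamma)I+\gamma\Pi$, where every row of $\Pi$ is $\pi_\lambda$ and $\gamma=(c_\lambda+s)/(3M+3)$. So the chain is reversible, $\tau\le M+1$ always, and $\tau=\Theta(M)$ when $b=0$.

Let $t^*(M,k,\eta)$ be the least $t$ for which some sampler with a common clock, using weight queries, satisfies

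$$
P(T\le t)\ge\tfrac12\quad\text{and}\quad\|\mathscr L(\mathbf Z\mid T\le t)-\pi_\lambda\|\le\eta\qquad\text{for all }b\text{ and all }\lambda\in\Lambda.\tag{4.2}
$$

The second quantity is the user-impatience bias of [9], Section 6.1.

**Theorem 4.2.** *For $M,k\ge2$ and $0\le\eta\le10^{-3}$,*

$$
t^*(M,k,\eta)=\Theta\bigl(M\min\{k,\ln(1/\eta)\}\bigr),
$$

*with absolute constants and the convention $\ln(1/0)=\infty$. The upper bound is attained by algorithms that output all $k$ samples together.*

### 4.2. *Proof of the theorem.*

A degree count alone would miss the factor $M$. We recover it by bounding output probabilities at complex arguments, as Nacu and Peres [20] do for Bernoulli factories.

Average $\alpha$ and $\beta_\lambda$ over the $b$ with $|b|=sN/M$, and regard the results as polynomials in $s$.

**Lemma 4.3.** *If $t\le Mk$, then $|\alpha(s)|$ and $|\beta_\lambda(s)|$ are at most $\Gamma:=e^{144t/M}$ for all complex $s$ with $|s|\le35$.*

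*Proof.* Fix the internal randomness and delete repeated queries. After the decision tree has seen $i$ ones and $j$ zeros, its two branches have probabilities $\theta$ and $1-\theta$, where

$$
\theta=\frac{sN/M-i}{N-i-j}.
$$

The polynomial belonging to a leaf is the product of these factors along its path. Since $i+j\le t\le N/M\le N/2$, we have $|\theta|\le72/M$ on the disc, and so $|\theta|+|1-\theta|\le1+144/M$. By induction on depth, the moduli of the leaf polynomials sum to at most $(1+144/M)^t$. Now average over the internal randomness. □

**Lemma 4.4.** *Let $r\ge1$, and let $s_0<\dots<s_r$ be points of $[-5,5]$ with gaps at least $1/(4r)$. If a polynomial $f$ satisfies $|f(s_i)|\le\varepsilon$ for all $i$, and $|f(s)|\le G$ for complex $|s|\le35$, then $|f|\le e^{6r}\varepsilon+e^{-r}G$ on $[-5,5]$.*

*Proof.* On $[-5,5]$ the Lagrange interpolant is bounded by

$$
\varepsilon\sum_{i=0}^r\frac{10^r(4r)^r}{i!\,(r-i)!}=\varepsilon\frac{(80r)^r}{r!}\le e^{6r}\varepsilon.
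$$

By Hermite's formula the interpolation error at $s$ is

$$
\frac1{2\pi\mathrm i}\oint_{|\zeta|=35}\frac{f(\zeta)}{\zeta-s}\prod_{i=0}^r\frac{s-s_i}{\zeta-s_i}\,d\zeta.
$$

Its modulus is at most $\frac{35}{30}3^{-r-1}G\le e^{-r}G$. □

*Proof of Theorem 4.2.* We begin with the upper bounds. Independent runs of Fill's algorithm give bias zero in expected time $O(Mk)$, and Markov's inequality gives (4.2). For this chain one may equally well wait, at each temperature in turn, for the first accepted proposal.

Alternatively, couple from the past. All temperatures have coalesced once a middle proposal is accepted, so $P(T>t)\le e^{-t/(3M+3)}$. Conditioning on $\{T\le t\}$ moves a law by at most $P(T>t)/P(T\le t)$ ([9], Lemma 6.1). Hence $t=O(M\ln(1/\eta))$ suffices.

For the lower bound suppose that (4.2) holds. We may assume $t\le Mk$. Run the sampler with the same randomness on $b=0$ and on a uniform $b$ with $s=1$. The runs differ by time $t$ with probability at most $t/M$. At $\lambda=2$, the two values of (4.1) are $1/7$ and $1/9$. Therefore $\frac12(\frac17-\frac19)\le2t/M+2\eta$, which gives

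$$
t\ge M/150.\tag{4.3}
$$

Next put

$$
E_\lambda(s)=\lambda(c_\lambda+s)\beta_\lambda(s)-\alpha(s).
$$

By (4.1) and (4.2), $|E_\lambda|\le16\eta$ at the $7Mk+1$ multiples of $M/N$ in $[0,1]$. By Lemma 4.3, $|E_\lambda|\le119\,\Gamma$ on the disc $|s|\le35$.

Let $1\le r\le k-1$. Choose $7r+1$ of those multiples with gaps at least $1/(14r)$. Lemma 4.4, with $7r$ in place of $r$, gives

$$
|\alpha(-c_\lambda)|=|E_\lambda(-c_\lambda)|\le16\eta e^{42r}+119\,\Gamma e^{-7r},\qquad\lambda\in\Lambda.
$$

Now choose $r+1$ temperatures with gaps at least $1/(2r)$. Since $dc_\lambda/d\lambda\ge3/4$, the corresponding points $-c_\lambda$ have gaps at least $1/(4r)$. Applying Lemma 4.4 to $\alpha$ gives

$$
\tfrac12\le\alpha(0)\le16\eta e^{48r}+120\,\Gamma e^{-r}.\tag{4.4}
$$

Take $r=\min\{k-1,\lfloor\frac1{48}\ln(1/(64\eta))\rfloor\}$. If $r\ge1$, then (4.4) gives $\Gamma\ge e^r/480$, and so $r\le144t/M+7$. This last bound also holds when $r=0$. With (4.3) it yields $r+1\le1344\,t/M$. Since $\min\{k,\ln(1/\eta)\}\le53(r+1)$, the theorem follows. □

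## 5. The three-dimensional Ising model.

### 5.1. *A lower bound without oracles.*

The preceding proofs hide information in the weights. We now show that the obstruction persists when the whole system is given as input.

Let $E$ be the edge set of the $L\times L\times L$ box, and let $n=|E|$. For couplings $a\in(1,2)^E$ take $w(x)=2^{\kappa(x)}\prod_{e\in x}a_e$. This is the random-cluster form of the Ising model. Its partition function is $z_L(\lambda a)$, where

$$
z_L(y)=\sum_{x\subseteq E}2^{\kappa(x)}\prod_{e\in x}y_e.
$$

An *algebraic tree* is a finite computation tree with real inputs $a,\lambda$ and constants $0,1$. Each step performs one of $+,-,\times,\div$, tests a sign, or draws a uniform number from $(0,1)$. Divisors are tested before use. Each leaf either outputs a configuration or gives up. Arithmetic on the random numbers is allowed, since that is how omnithermal thresholds are computed.

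Single-edge dynamics for this model mix in polynomial time [8, 14]. So on a compact interval of temperatures both Fill's algorithm and omnithermal Propp–Wilson use polynomially many such steps in expectation.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of a system of real polynomial equations and inequalities. The class $\exists\mathbb R/\mathrm{poly}$ also allows polynomially many bits of advice, depending only on the input length.

**Theorem 5.1.** *Fix a nonempty open interval $\Lambda\subseteq(0,\infty)$. Suppose that for each $L$ there is an algebraic tree of depth $L^{O(1)}$ such that, for every $a\in(1,2)^E$:*

1. *the probability $\alpha(a)$ of producing output is positive and is the same for all $\lambda\in\Lambda$;*
2. *given that there is output, its law is $\pi_\lambda$.*

*Then $\mathrm P^{\#\mathrm P}\subseteq\exists\mathbb R/\mathrm{poly}$.*

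An interruptible omnithermal algorithm that outputs thresholds in polynomial expected time would provide such trees. One stops it at twice the time bound and compares the thresholds with $\lambda$. The conclusion says that exact counts would have short real certificates. Its version without advice is false relative to a random oracle, as follows from [15], Theorem 2.

The plan is as follows. Output probabilities of an algebraic tree are volumes, and their complex singularities lie in a set with a short description. By (2.2), that set must contain the zeros of the partition function. This allows the partition function to be certified.

### 5.2. *Singularities of volumes.*

Let $f_1,\dots,f_m$ be real polynomials in variables $u=(u_1,\dots,u_d)$ and parameters $p=(p_1,\dots,p_\nu)$. Assume that the list includes every $u_j(1-u_j)$. For real $p$ put

$$
V(p)=\operatorname{vol}\{u\in\mathbb R^d:f_i(u,p)>0\text{ for all }i\}.
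$$

Choose an even $D$ exceeding all the degrees. Following the deformation technique of [18], set

$$
g_i(u)=\frac1i+\sum_{j=1}^d\frac{u_j^D}{i+j},\qquad F_i=f_i-\varepsilon g_i.
$$

Let $\Sigma$ be the set of $(p,\varepsilon)\in\mathbb C^\nu\times(\mathbb C\setminus\{0\})$ for which the system

$$
\mu_iF_i=0\quad(1\le i\le m),\qquad\sum_i\mu_i\nabla_uF_i=0\tag{5.1}
$$

has a complex solution $(u,\mu)$ with $\mu\ne0$. Finally, let $K=\{p:(p,0)\in\overline\Sigma\}$.

**Lemma 5.2.** *The set $K$ is a proper algebraic subset of $\mathbb C^\nu$, and the degrees of its components sum to at most $(D+2)^{m+d}$. The function $V$ is analytic near each real $p\notin K$, and it continues analytically along every path from $p$ in $\mathbb C^\nu\setminus K$.*

Call a family of hypersurfaces *transversal* if, at each point, the defining equations that vanish there have independent differentials. We use three known results.

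**(A)** Suppose that projective hypersurfaces $F_i=0$ depend holomorphically on parameters and, together with the hyperplane at infinity, remain transversal. Then the pairs $(\mathbb C^d,\{\prod_iF_i=0\})$ form a locally trivial family with finite-dimensional homology. The integral of $du_1\wedge\dots\wedge du_d$ over a continuously transported relative cycle is holomorphic in the parameters. (See [21].)

**(B)** Let a bounded semialgebraic set depend semialgebraically on $\varepsilon>0$. For small $\varepsilon$ its volume is a polynomial in $\ln\varepsilon$ whose coefficients are convergent Puiseux series in $\varepsilon$ with finitely many negative powers. (This is the one-parameter case of [5].)

**(C)** Define the degree of an algebraic set as the sum of the degrees of its components. It is submultiplicative under intersection and does not increase on taking the closure of a linear image. An irreducible set of degree $\delta$ is cut out by polynomials of degree at most $\delta$. (See [16].)

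*Proof of Lemma 5.2.* Homogenize in $u$ to degree $D$, using a new variable $u_0$. Every minor of the Cauchy matrix $(1/(i+j))$ is nonzero. So if $r$ of the forms $g_i$ vanish at a projective point, that point has more than $r$ nonzero coordinates, and the Jacobian of those forms has rank $r$. Thus the $g_i$ are transversal. The same argument applies to their restrictions to $u_0=0$.

On $u_0=0$ we have $F_i=-\varepsilon g_i$. For $\varepsilon\ne0$, therefore, the $F_i$ and $u_0$ are transversal at all points at infinity. Hence $\Sigma$ is exactly the set of $(p,\varepsilon)$, $\varepsilon\neq0$, at which transversality fails somewhere in projective space. By elimination theory it is Zariski closed in $\{\varepsilon\ne0\}$. It is a proper subset, because $-F_i/\varepsilon\to g_i$ as $\varepsilon\to\infty$.

So $\overline\Sigma$ is algebraic of dimension at most $\nu$, and none of its components lies in $\{\varepsilon=0\}$. It follows that $\dim K<\nu$. The degree bound follows from (C), applied to those components of (5.1) that lie in neither $\{\mu=0\}$ nor $\{\varepsilon=0\}$.

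For real $p$ and $\varepsilon>0$, let $V_\varepsilon(p)$ be the volume of $\{u:F_i\ge0\text{ for all }i\}$. Since $g_i>0$ on $\mathbb R^d$,

$$
V_\varepsilon(p)\uparrow V(p)\qquad\text{as }\varepsilon\downarrow0.\tag{5.2}
$$

Off $\Sigma$, this set is a compact manifold with corners that varies by isotopy with the real parameters. It is a relative cycle as in (A). Hence $V_\varepsilon(p)$ continues analytically along all paths that avoid $\Sigma\cup\{\varepsilon=0\}$, and its branches at any point span a finite-dimensional space.

Take a path in $\mathbb C^\nu\setminus K$ that starts at a real point. By compactness there is a $\delta>0$ such that $(p,\varepsilon)\notin\Sigma$ whenever $p$ is within $\delta$ of the path and $|\varepsilon|<\delta$. Cover the path by successive balls $P_0,P_1,\dots$ of radius $\delta$ centered on it, with $P_0$ centered at the starting point. Put $\varepsilon=e^\zeta$. Then $V_\varepsilon(p)$ continues to single-valued functions $W_l$ on the convex sets $P_l\times\{\operatorname{Re}\zeta<\ln\delta\}$, and consecutive ones agree on overlaps.

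The translates of $W_l$ under $\zeta\mapsto\zeta+2\pi\mathrm i$ span a finite-dimensional space. Putting this translation in Jordan form gives a finite expansion

$$
W_l(p,\zeta)=\sum_{\sigma,j}e^{\sigma\zeta}\zeta^jh_{\sigma,j}(p,e^\zeta),\qquad0\le\operatorname{Re}\sigma<1,\tag{5.3}
$$

where the $h_{\sigma,j}$ are holomorphic on $P_l\times\{0<|\varepsilon|<\delta\}$. For each $p$ the expansion is unique, because the functions $e^{\sigma\zeta}\zeta^j$ are linearly independent over the $2\pi\mathrm i$-periodic functions.

Let $v_l(p)$ be the constant term in the Laurent series of $h_{0,0}(p,\cdot)$. The $v_l$ are holomorphic, and consecutive ones agree on overlaps. For real $p\in P_0$, uniqueness identifies (5.3) with the expansion in (B). When such an expansion has a finite limit as $\varepsilon\downarrow0$, the limit is its constant term. By (5.2), $v_0(p)=V(p)$. So the $v_l$ provide the required continuation. □

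### 5.3. *Proof of Theorem 5.1.*

Let $t\ge n$ bound the depth of the tree, and write $p=(a,\lambda)$. Fix an edge $e$ and write $y=(y',y_e)$.

Since $z_L$ has degree one in each variable, its irreducible factors involve disjoint sets of variables. Each is proportional to $z_L$ with the other variables set to zero. The factor containing $y_e$ can thus be taken to be

$$
Q(y)=A(y')+y_eB(y'),
$$

where $A$ and $B$ have positive constant terms and nonnegative integer coefficients of polynomial bit length. Put $\rho=A/B$. For $y\ge0$,

$$
z_L(y)/z_L(y',0)=1+y_e/\rho(y').\tag{5.4}
$$

We shall certify values of $\rho$.

*Step 1: Locating the zeros.* Along any branch of the tree, each computed quantity is a quotient of integer polynomials in $p$ and the random numbers $u$. These polynomials have division-free circuits of size $O(t)$. Restrict $p$ to an open box in $(1,2)^E\times\Lambda$ on which none of the finitely many nonzero polynomials that occur vanishes identically in $u$.

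On this box, ignoring null sets, the leaves that can be reached have probabilities of the form $V(p)$ in Section 5.2. Here $m,d=O(t)$, and we may take $D$ to be a power of two with $D=2^{O(t)}$. Each associated set $K$ has degree at most some $\Delta=2^{O(t^2)}$. Let $K^*$ be the union of these sets, and shrink the box to avoid $K^*$.

Fix $a$ in the projection of the box. The complex line $\{a\}\times\mathbb C$ meets $K^*$ in finitely many points. For $\lambda$ in an interval, the probabilities of the leaves that output $\hat0$ sum to

$$
\alpha(a)\,z_L(0)/z_L(\lambda a).
$$

By Lemma 5.2, this function continues analytically to every point of the line outside $K^*$. Since $\alpha(a)>0$, every root of $z_L(\lambda a)$ gives a point $(a,\lambda)\in K^*$.

The polynomial $Q(\lambda a)$ is irreducible in $\mathbb C[a,\lambda]$. Indeed, $a\mapsto\lambda a$ is an automorphism of $\mathbb C[a,\lambda^{\pm1}]$, and $\lambda$ is not a factor because $Q(0)\ne0$. For each $a$ as above, $Q(\lambda a)$ is nonconstant in $\lambda$ and so has a root. Thus $\{Q(\lambda a)=0\}\cap K^*$ projects onto a Zariski dense subset of $\mathbb C^n$ and has dimension $n$. By irreducibility, $\{Q(\lambda a)=0\}$ lies in the set $K$ of a single leaf.

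*Step 2: The advice.* At most $\Delta$ hyperplanes $\{\lambda=\text{const}\}$ lie in $K$. So for some integer $\lambda_1\in[1,\Delta+1]$ the set

$$
K'=\{y:(y/\lambda_1,\lambda_1)\in K\}
$$

is a proper algebraic subset of $\mathbb C^n$. It has degree at most $\Delta$, and $\{Q=0\}$ is one of its components. By (C), the other components lie in the zero set of a polynomial $R$ of degree at most $\Delta$ that is not divisible by $Q$. Thus

$$
\{Q=0\}\subseteq K'\subseteq\{QR=0\}.\tag{5.5}
$$

As in work on factors of arithmetic circuits [3], we single out the desired component by a base point. The polynomial $B(y')^\Delta R(y',-\rho(y'))$ is nonzero and has degree at most $(n+1)\Delta$. So there is a vector $y^0$ of positive integers, each at most $(n+1)\Delta+1$, with $R(y^0,-\rho(y^0))\ne0$.

The advice for $e$ consists of the circuits of the chosen leaf together with $\lambda_1$, $y^0$ and $\rho(y^0)$. It has polynomial length.

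*Step 3: The certificate.* Given a vector $y'$ of nonnegative integers, put $y(s)=y^0+s(y'-y^0)$. A certificate is a pair of integer polynomials $\phi,\psi$, of degree at most $n$ and polynomial bit length, such that $\psi(0)\psi(1)\ne0$, $\phi(0)/\psi(0)=\rho(y^0)$, and

$$
\bigl(y(s),-\phi(s)/\psi(s)\bigr)\in K'\qquad\text{for infinitely many real }s.\tag{5.6}
$$

By (5.5), the pair $A(y(s)),B(y(s))$ is a certificate. Conversely, for any certificate, $QR$ vanishes identically along the rational curve in (5.6). Since $R$ is nonzero at $s=0$, it is $Q$ that vanishes identically. Setting $s=1$ gives $\phi(1)/\psi(1)=\rho(y')$.

*Step 4: Checking* (5.6). The point in (5.6) lies in $K'$ exactly when, for every $\delta>0$, some point of $\Sigma$ is within $\delta$ of the corresponding point $(p,0)$. For given $s$ and $\delta$, this condition, together with $\psi(s)\neq0$, is an existential formula $\Phi(s,\delta)$ over the reals. By (5.1) it has polynomial length, and it has degree two once variables are introduced for the gates of the circuits.

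We remove the remaining quantifiers by repeated squaring, as in [4]. Consider a degree-two formula with integer coefficients, one free variable and a bounded number of quantifier blocks. Effective quantifier elimination ([2], Chapter 14) shows that the nonzero boundary points of the set it defines have moduli strictly between $2^{-2^h}$ and $2^{2^h}$, where $h$ is polynomial in the length of the formula.

The set of $s$ satisfying $\forall\delta>0\ \Phi(s,\delta)$ is finite if (5.6) fails. It is cofinite if (5.6) holds, since $K'$ is algebraic. So it suffices to test $s^*=2^{2^h}$. The formula $\Phi(s^*,\delta)$ is monotone in $\delta$, so by the same bound it suffices to test $\delta^*=2^{-2^{h'}}$ for a polynomially large $h'$. Both numbers are defined by polynomially many squarings. Hence (5.6) is equivalent to an existential sentence of polynomial length.

*Step 5: Counting.* With advice for every edge, we apply (5.4) to one coordinate at a time. This certifies $z_L(y)$ for every nonnegative integer vector $y$.

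Every simple graph $H$ on $L\ge2$ vertices is a minor of the box. Represent vertex $i$ by the connected set of points $(i,j,1)$ and $(j,i,2)$, $1\le j\le L$. The sets for $i$ and $j$ are joined by the vertical edge at $(i,j)$. Give weight $0$ to deleted edges, $1$ to retained edges and a variable $\xi$ to contracted edges. Up to a known power of two, the leading coefficient of $z_L$ in $\xi$ is $\sum_{x\subseteq E(H)}2^{\kappa(x)}$. It can be found by interpolation from certified values.

This sum determines the Tutte polynomial of $H$ at $(3,2)$, which is $\#\mathrm P$-hard to compute [17]. A $\mathrm P^{\#\mathrm P}$ computation can therefore be verified by guessing its oracle answers together with their certificates. □

## 6. Comparison of algorithms.

*One temperature.* Nothing here affects Fill's guarantee of interruptibility in $O(\tau)$ expected transitions. It also holds for each temperature separately in a run with shared random numbers, provided each temperature keeps its own clock.

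*Finitely many temperatures.* With a common clock, repeating Fill's algorithm $k$ times is optimal up to a constant factor in Example 4.1. On $\mathscr W_n$, with site queries and polynomially many temperatures, it is optimal up to logarithmic factors.

*An interval of temperatures.* On $\mathscr W_n$, Propp–Wilson handles a fixed compact interval in $O(n\log^2n)$ expected updates, while an interruptible algorithm with a common clock must read all $2^n$ weights. For the three-dimensional Ising model there is no polynomial-time interruptible algorithm of the kind described in Section 5.1, unless $\mathrm P^{\#\mathrm P}\subseteq\exists\mathbb R/\mathrm{poly}$.

*Bias.* In Example 4.1 the impatience bias of Propp–Wilson at deadline $t$ is $e^{-\Omega(t/M)}$. Once $k$ exceeds a sufficiently large multiple of $t/M$, Theorem 4.2 shows that every omnithermal algorithm that meets the deadline with probability at least $1/2$ has worst-case bias at least $e^{-O(1+t/M)}$. In this setting the bias cannot be blamed on coupling from the past.

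*What remains open.* Theorem 5.1 needs edge-dependent real couplings, and it does not allow rounding or transcendental operations. Also, independent runs of Fill's algorithm do not produce samples that increase with $\lambda$. We do not know whether, for every rapidly mixing attractive system, an ordered pair of samples at two temperatures can be generated interruptibly in polynomial time.

## REFERENCES

[1] Awan, J. and Rao, V. (2023). Privacy-aware rejection sampling. *J. Mach. Learn. Res.* **24**. arXiv:2108.00965.

[2] Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

[3] Bürgisser, P. (2004). The complexity of factors of multivariate polynomials. *Found. Comput. Math.* **4** 369–396.

[4] Bürgisser, P. and Cucker, F. (2009). Exotic quantifiers, complexity classes, and complete problems. *Found. Comput. Math.* **9** 135–170.

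[5] Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44** 884–888.

[6] Connor, S. B. (2020). Omnithermal perfect simulation for multi-server queues. *ACM Trans. Model. Comput. Simul.* **30**. arXiv:1610.06012.

[7] Crank, K. and Fill, J. A. (2002). Interruptible exact sampling in the passive case. *Methodol. Comput. Appl. Probab.* **4** 359–376.

[8] Feng, W., Guo, H. and Wang, J. (2023). Swendsen–Wang dynamics for the ferromagnetic Ising model with external fields. *Inform. and Comput.* **294**.

[9] Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* **8** 131–162.

[10] Fill, J. A. and Huber, M. (2000). The Randomness Recycler: a new technique for perfect sampling. In *Proc. 41st Annual Symposium on Foundations of Computer Science* 503–511.

[11] Fill, J. A., Machida, M., Murdoch, D. J. and Rosenthal, J. S. (2000). Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Structures Algorithms* **17** 290–316.

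[12] Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

[13] Grimmett, G. (1995). The stochastic random-cluster process and the uniqueness of random-cluster measures. *Ann. Probab.* **23** 1461–1510.

[14] Guo, H. and Jerrum, M. (2018). Random cluster dynamics for the Ising model is rapidly mixing. *Ann. Appl. Probab.* **28** 1292–1313.

[15] Hamm, T., Meijer, L., Miltzow, T. and Patro, S. (2025). Oracle separations for $\mathbb R$PH. arXiv:2502.09279.

[16] Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* **24** 239–277.

[17] Jaeger, F., Vertigan, D. L. and Welsh, D. J. A. (1990). On the computational complexity of the Jones and Tutte polynomials. *Math. Proc. Cambridge Philos. Soc.* **108** 35–53.

[18] Jeronimo, G., Perrucci, D. and Tsigaridas, E. (2013). On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* **23** 241–255.

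[19] Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press, Cambridge, MA.

[20] Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15** 93–115.

[21] Pham, F. (2011). *Singularities of Integrals*. Springer, London.

[22] Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9** 223–252.
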